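\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{formal}{Theorem 3.1$'$}

\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Ph}{\widehat P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\CRIEE}{\textsf{CRIEE}}
\newcommand{\Rich}{\textsf{RichCLD}}

\title{A Short Analysis of Optimistic Exploration\\
with Rich Observations and Continuous Latent Dynamics}
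\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns its representation while it explores must compute its
exploration bonuses from a representation that may be wrong. Song, Wu, Foster,
and Krishnamurthy (2024) showed that their algorithm \CRIEE{} nevertheless finds
a near-optimal policy from rich observations when the latent dynamics are
Lipschitz. We give a short, self-contained proof of this theorem. The main step
is a backward induction showing that the planner is optimistic at every
observation, up to the regression error at that observation and a discretization
term. The induction goes through the true transition kernel, so it needs no
simulation lemma or change of measure for the fitted backups. The proof also
lowers the exponent of $1/\eps$ in the sample complexity from
$(d+1)(3d+4d_\cA+2)$ to $(d+1)(2d+2d_\cA+2)$, where $d$ is the latent
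state-action dimension and $d_\cA$ is the action dimension.
\end{abstract}

\section{Introduction}

Many control problems have a continuous state of low dimension that the agent
sees only through images or other high-dimensional signals. To explore, the agent
needs a decoder that recovers the state. It can train that decoder only on the
part of the environment it has already reached.

\paragraph{The \Rich{} framework.}
\citet{song} formalized this problem as rich-observation reinforcement learning
with continuous latent dynamics (\Rich). Their main result, Theorem 4.2, is a PAC
guarantee for \CRIEE. This algorithm repeatedly learns a decoder, counts visits
to cells of the decoded space, and plans with count-based bonuses. It extends the
Block MDP algorithm of \citet{zhang}.

Much of the analysis is spent on optimism. Following \citet{uehara} and
\citet{zhang}, it expands the value error along the \emph{fitted} dynamics and
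then changes measure inside those dynamics. In the continuous setting this takes
three kinds of ``pseudobackup'' operator, a comparison of these operators through
histograms and convex projections, two simulation lemmas, and two one-step-back
lemmas. We ask:
\begin{center}
\emph{Can optimism with a learned decoder be proved by backward induction, as in
a tabular MDP?}
\end{center}
It can, once the induction hypothesis includes a local error term.

\subsection{Contributions}
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Optimism by induction.} We show that the bonus at layer $h$ absorbs
the regression error at layer $h+1$ pointwise (Lemma~\ref{lem:opt}). The argument
never composes two fitted backups, and it uses only value functions as
discriminators.
\item \textbf{One regression argument.} The decoder is trained with Lipschitz
predictors, whereas the planner uses cell averages. Recentering the Lipschitz
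predictor on each cell can only reduce its loss and makes it uniformly close to
the cell average. This observation replaces the comparison of pseudobackups
(Lemma~\ref{lem:backup}).
\item \textbf{A sharper guarantee.} We obtain the theorem for the same algorithm
and assumptions, with smaller exponents. The term that involves the size of the
decoder class has an exponent linear in the dimension, where it was quadratic.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:setting} defines the model. Section~\ref{sec:alg} states the
algorithm and the theorem, and Section~\ref{sec:disc} concludes. The whole proof
is in Appendices~\ref{app:tech} and~\ref{app:proof}; it relies on no result from
the reinforcement learning literature. Appendix~\ref{app:related} records the
origin of the ideas we reuse, and Appendix~\ref{app:schedule} examines the
original bonus schedule.

\section{Problem Setting}\label{sec:setting}

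\paragraph{Markov decision processes.}
An episodic MDP has observation space $\cX$, action space $\cA$, horizon $H$,
unknown kernels $P_h$, and known rewards $R_h:\cX\times\cA\to[0,1]$. Episodes
start at a fixed $x_1$, and the total reward is at most $1$ almost surely. We
write $\E^\pi$ for expectation under a policy $\pi$, $J(\pi)$ for its expected
total reward, and $\pi^\star$ for an optimal policy. The backup of
$f:\cX\to\mathbb R$ is $P_hf(x,a)=\E[f(x_{h+1})\mid x_h=x,a_h=a]$. We set
$R_{H+1}=0$ and take all maps to be measurable.

\paragraph{The \Rich{} model.}
There are a latent space $\cS$ and unknown decoders $\phi_h^\star:\cX\to\cS$. The
reward and the law of the next latent state depend on $(x,a)$ only through
$(\phi_h^\star(x),a)$. The next observation is drawn from a distribution
determined by the next latent state.

The spaces $\cS$ and $\cA$ are metric, and $D$ denotes the sum of their metrics.
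For each $\eta\in(0,1]$ we fix covers $\cS_\eta$ and $\cA_\eta$ of radius
$\eta/2$, of sizes at most $(2/\eta)^{d_\cS}$ and $(2/\eta)^{d_\cA}$. Let
$d=d_\cS+d_\cA$.

\begin{assumption}[Lipschitz dynamics]\label{ass:lip}
At each layer, the latent reward and the latent transition law are $1$-Lipschitz
in $(s,a)$ with respect to $D$. Laws are compared in total variation,
$\|\mathbb P-\mathbb Q\|_{\mathsf{TV}}=\sup_E|\mathbb P(E)-\mathbb Q(E)|$.
\end{assumption}

Write $(g\circ\phi)(x,a)=g(\phi(x),a)$. By the definition of total variation, if
$f$ takes values in an interval of length $\ell$, then
\begin{equation}\label{eq:lip}
P_hf=g\circ\phi^\star_h\quad
\text{for an $\ell$-Lipschitz $g$ with values in the same interval.}
\end{equation}

\paragraph{Function approximation and learning objective.}
The learner has a finite class $\Phi$ of maps $\cX\to\cS$. It must output
$\widehat\pi$ with $J(\pi^\star)-J(\widehat\pi)\le\eps$, with probability at
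least $1-\delta$.

\begin{assumption}[Decoder realizability]\label{ass:real}
Every $\phi_h^\star$ belongs to $\Phi$.
\end{assumption}

\section{Efficient Exploration in the \Rich{} Framework}\label{sec:alg}

\paragraph{Notation for discretization.}
Fix $\eta\in(0,1]$ and put
\[
A=|\cA_\eta|,\qquad K=|\cS_\eta||\cA_\eta|\le(2/\eta)^d,\qquad L=2H+1 .
\]
Let $\disc$ send each $(s,a)$ to a point of $\cS_\eta\times\cA_\eta$ within
distance $\eta$. The \emph{cells} of a decoder $\phi$ are the $K$ fibers of
$(x,a)\mapsto\disc(\phi(x),a)$. A vector $w\in\mathbb R^K$ defines the cellwise
constant function $w[\phi](x,a)=w(\disc(\phi(x),a))$. If $g$ is $\ell$-Lipschitz,
then $g\circ\phi$ varies by at most $2\ell\eta$ on each cell of $\phi$.

\paragraph{Discriminators and prediction heads.}
The discriminator class $\cF_h$ of \citet{song} consists of two families,
\begin{align}
x&\mapsto\frac1A\sum_{a\in\cA_\eta}\bigl(w[\phi]-g\circ\widetilde\phi\bigr)(x,a),
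&&\|w\|_\infty\le1,\label{eq:F1}\\
x&\mapsto\max_{a\in\cA_\eta}
\Bigl(\frac{R_h+\min\{w[\phi],2\}}{L}+\widetilde w[\phi]\Bigr)(x,a),
&&\|w\|_\infty,\|\widetilde w\|_\infty\le2,\label{eq:F2}
\end{align}
where $\phi,\widetilde\phi\in\Phi$ and $g:\cS\times\cA\to[0,2]$ is $1$-Lipschitz.
All discriminators take values in $[-3,3]$. The class $\Lip$ of prediction heads
consists of the $6$-Lipschitz functions $\cS\times\cA\to[-3,3]$.

These definitions settle some conventions. The original leaves the bound on $w$
and the domain of the maximum in \eqref{eq:F2} unspecified, and we match both to
the planner. It also describes the heads as $1$-Lipschitz, while its proof uses
that every $P_hf$, $f\in\cF_{h+1}$, is a head composed with $\phi_h^\star$. For
that, heads and discriminators must be on the same scale. Our normalization is
equivalent to mapping the discriminators affinely into $[0,1]$ and using
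$1$-Lipschitz heads with values in $[0,1]$.

\paragraph{Algorithm and guarantee.}
Let $\pi\circ_h\mathsf{unif}$ follow $\pi$ before step $h$ and act uniformly on
$\cA_\eta$ from step $h$ on; for $h\le1$ it is uniform throughout. \CRIEE{} takes
parameters $T$, $\eta$, and $\alpha^t,\lambda^t>0$. It starts from an arbitrary
$\pi^0$ and empty datasets. Round $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item \emph{Data.} For each $h$, add a tuple $(x_h,a_h,x_{h+1})$ from an episode
of $\pi^{t-1}\circ_h\mathsf{unif}$ to $\cD_{1,h}$, and one from an episode of
$\pi^{t-1}\circ_{h-1}\mathsf{unif}$ to $\cD_{2,h}$. Let $\cD_h$ be the multiset
union of the two.
\item \emph{Representation} (\textsf{BCRL.C}). With
$\ell_h(p,f)=\sum_{(x,a,x')\in\cD_h}(p(x,a)-f(x'))^2$, choose
\begin{equation}\label{eq:bcrl}
\phi_h\in\operatorname*{arg\,min}_{\phi\in\Phi}\ \sup_{f\in\cF_{h+1}}
\Bigl\{\min_{g\in\Lip}\ell_h(g\circ\phi,f)
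-\min_{\widetilde\phi\in\Phi,\,\widetilde g\in\Lip}
\ell_h(\widetilde g\circ\widetilde\phi,f)\Bigr\}.
\end{equation}
\item \emph{Bonus.} For $z\subseteq\cX\times\cA$, let $N_h(z)$ count the tuples
of $\cD_{1,h}$ with $(x,a)\in z$. On each cell $z$ of $\phi_h$, set
$b_h=\min\{\alpha^t/\sqrt{N_h(z)+\lambda^t},\,2\}$.
\item \emph{Planning.} On each cell of $\phi_h$, let $\Ph_hf$ be the average of
$f(x')$ over the tuples of $\cD_h$ in that cell, or $0$ if there are none.
Starting from $V_{H+1}=0$, set
\[
q_h=\min\{\Ph_hV_{h+1},2\},\qquad
V_h(x)=\max_{a\in\cA_\eta}(R_h+b_h+q_h)(x,a),
\]
and let $\pi^t_h(x)$ attain the maximum.
\end{enumerate}
Since $V_{h+1}\ge0$, the function $q_h$ is exactly the least-squares fit over
$\{w[\phi_h]:\|w\|_\infty\le2\}$ computed by the original planner. The output
$\widehat\pi$ draws $t\in[T]$ uniformly and follows $\pi^t$.

\begin{theorem}[PAC guarantee for \CRIEE]\label{thm:main}
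Let Assumptions~\ref{ass:lip} and~\ref{ass:real} hold, let $\eps,\delta\in(0,1)$,
and put $\kappa=2d+2d_\cA+2$. With the parameters in Appendix~\ref{app:formal},
\CRIEE{} returns an $\eps$-optimal policy with probability at least $1-\delta$
after
\begin{equation}\label{eq:pac}
O\Bigl(H\Bigl(\frac{H^2}{\eps}\Bigr)^{(d+1)\kappa}\log\frac{2H}{\eps}
+H\Bigl(\frac{H^2}{\eps}\Bigr)^{\kappa}\log\frac{|\Phi|}{\delta}\Bigr)
\end{equation}
episodes. The implied constant depends only on $d$.
\end{theorem}

The formal version of the original result, Theorem 4.2$'$ of \citet{song}, has
sample complexity
\begin{equation}\label{eq:old}
O\Bigl(H\Bigl(\frac{H^2}{\eps}\Bigr)^{\widetilde d+1}
\log\frac{TH|\Phi|}{\delta\eps}\Bigr),
\qquad \widetilde d+1=(d+1)(3d+4d_\cA+2).
\end{equation}
So Theorem~\ref{thm:main} implies both their Theorem 4.2 and the explicit bound
\eqref{eq:old}. We tune $\alpha^t$ and $\lambda^t$ differently, and some change
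is necessary: the schedule printed with Theorem 4.2$'$ cannot give a bound linear
in the logarithm. Appendix~\ref{app:schedule} proves this, and shows what our
analysis gives for that schedule.

\paragraph{Analysis and main idea.}
Ignore discretization and clipping for the moment. Let $e_h$ and $e_h^\star$ be
the errors $|(\Ph_h-P_h)V_{h+1}|$ and $|(\Ph_h-P_h)V^\star_{h+1}|$. They are
small in mean square on the data. At a wrongly decoded observation they may be
large, so we cannot expect $V_h^\star\le V_h$ everywhere. We prove instead that
\[
V_h^\star\le V_h+\bar e_h^\star,\qquad\text{where }
\bar e_h^\star(x)=\max_{a\in\cA_\eta}e_h^\star(x,a).
\]
Applying the true kernel to this inequality at layer $h+1$ gives
\[
\bigl(\Ph_hV_{h+1}^\star-\Ph_hV_{h+1}\bigr)_+
\le e_h+e_h^\star+P_h\bar e_{h+1}^\star .
\]
The right side is small in mean square, and the left side is constant on cells.
On a cell with $N$ visits, the left side is therefore at most a multiple of
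$1/\sqrt N$. The bonus covers this amount, which closes the induction.

\section{Discussion}\label{sec:disc}

The proof shows which parts of the algorithm the guarantee depends on.
\begin{itemize}
\item \textbf{Discriminators.} The family \eqref{eq:F1} is never needed and can
be deleted. Rescaled value functions suffice.
\item \textbf{Inexact optimization.} We use \eqref{eq:bcrl} only through the fact
that the returned decoder has objective value at most the quantity $\beta$ in
\eqref{eq:beta}. Any solver that reaches this value has the same guarantee.
\item \textbf{Dimension dependence.} The factor $d+1$ in the first exponent of
\eqref{eq:pac} comes from covering the Lipschitz heads at a scale much finer than
$\eta$. \citet{song} obtain an exponent linear in $d$ with a different,
computationally inefficient algorithm. We do not know whether \CRIEE{} can match
it.
\end{itemize}

\appendix

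\section{Additional Related Work}\label{app:related}

\paragraph{Optimism with learned representations.}
The closest analyses are those of \citet{song} and \citet{zhang}. The idea that a
bonus at one layer pays for errors at the next is due to \citet{uehara}, building
on the one-step-back argument of \citet{flambe}. We keep this idea. What is new
in Lemma~\ref{lem:opt} is the pointwise invariant and its propagation through the
true kernel. The recent model-free analysis of \citet{liu} still establishes
optimism in the fitted model. \citet{huang} bound next-step model error by a
pointwise radius, for a different algorithm that needs a realizable class of
transition kernels.

\paragraph{Standard ingredients.}
The objective \eqref{eq:bcrl} and its analysis by comparison with the true
decoder go back to \citet{modi}; the first paragraph of the proof of
Lemma~\ref{lem:backup} is that comparison. Lemma~\ref{lem:transfer} combines the
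one-step-back argument with the summation over counts used by \citet{jaksch}.
Backward induction is the usual route to optimism in tabular MDPs \citep{azar}.
We subtract uniform errors before taking mean squares, so that a change of
measure does not amplify them. \citet{dbr} use thresholding for the same purpose.

\section{Technical Background}\label{app:tech}

We need one concentration bound, a standard variant of the inequality of
\citet{freedman}.

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_n$ be adapted to a filtration, let $\E_i$ be expectation given
the past before step $i$, and put $m_i=\E_iY_i$. Suppose $|Y_i|\le B$ and
$\E_iY_i^2\le Bm_i$. With probability at least $1-\delta$,
\[
\Bigl|\sum_i(Y_i-m_i)\Bigr|\le\frac12\sum_im_i+2B\log\frac2\delta .
\]
\end{lemma}
\begin{proof}
Let $s=\pm1/(2B)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
$\E_ie^{sY_i}\le e^{sm_i+m_i/(4B)}$. Hence
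$\exp\sum_i\bigl(s(Y_i-m_i)-m_i/(4B)\bigr)$ has mean at most $1$. Apply Markov's
inequality for each sign.
\end{proof}

\section{Proofs from Section~\ref{sec:alg}}\label{app:proof}

\subsection{Formal Version of Theorem~\ref{thm:main}}\label{app:formal}

For $0<\gamma\le\eta$ and a sufficiently large absolute constant $C_0\ge2$,
define
\begin{equation}\label{eq:beta}
\beta=C_0\Bigl(T\gamma+(2/\gamma)^d\log(2/\gamma)+\log(TH|\Phi|/\delta)\Bigr)\ge1 .
\end{equation}

\begin{formal}
Let Assumptions~\ref{ass:lip} and~\ref{ass:real} hold. Let $\alpha>0$, and let
$I\subseteq[T]$ be a set of rounds in which
\begin{equation}\label{eq:alpha}
60L^2A\beta+4\lambda^t\le(\alpha^t)^2\le\alpha^2 .
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\sum_{t\in I}\bigl(J(\pi^\star)-J(\pi^t)\bigr)\le200H^2\eta T+8HK\alpha\sqrt{AT}.
\end{equation}
In particular, Theorem~\ref{thm:main} holds with
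\[
\eta=\frac{\eps}{(200+192\sqrt{2C_0})H^2},\qquad
\gamma=\Bigl(\frac{\eta}{KA}\Bigr)^2,\qquad
\lambda^t=1,\qquad \alpha^t=8L\sqrt{A\beta},
\]
and $T$ the least positive integer for which $\beta\le2C_0T\gamma$.
\end{formal}

\subsection{Preliminaries and Proof Organization}

Let $\mu_h^t$ be the sum, over $i=0,\dots,t-1$, of the laws of $(x_h,a_h)$ under
$\pi^i\circ_h\mathsf{unif}$. Define $\nu_h^t$ in the same way from
$\pi^i\circ_{h-1}\mathsf{unif}$. Each measure has mass $t$. We write
$\|u\|_\mu^2=\int u^2\,d\mu$ and omit the index $t$ when the round is fixed.

For $u:\cX\times\cA\to[0,\infty)$, put $\bar u(x)=\max_{a\in\cA_\eta}u(x,a)$. Then
\begin{equation}\label{eq:max}
\sum_{i=0}^{t-1}\E^{\pi^i}[\bar u(x_h)^2]\le A\|u\|^2_{\mu_h^t},
\qquad\qquad
\|P_h\bar u\|^2_{\mu_h^t}\le A\|u\|^2_{\nu_{h+1}^t}\quad(h<H).
\end{equation}
Both bounds use $\bar u(x)^2\le\sum_{a\in\cA_\eta}u(x,a)^2$. The second also uses
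Jensen's inequality and the fact that $\mu_h^t$ and $\nu_{h+1}^t$ come from the
same policies.

Lemma~\ref{lem:conc} below is the only probabilistic step. From it we deduce that
the fitted backups are accurate on the data (Lemma~\ref{lem:backup}). We then
transfer such bounds to the policies $\pi^t$ (Lemma~\ref{lem:transfer}), prove
optimism (Lemma~\ref{lem:opt}), and sum the errors.

Define a class of predictors and an excess loss by
\[
\cG=\{g\circ\phi+w[\phi]:\phi\in\Phi,\ g\in\Lip,\ \|w\|_\infty\le6\},\qquad
\cE_h(p,f)=\ell_h(p,f)-\ell_h(P_hf,f).
\]

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, in every round and at every layer $h$,
\begin{align}
\cE_h(p,f)&\ge\tfrac12\|p-P_hf\|^2_{\mu_h+\nu_h}-\beta
&&\text{for all }p\in\cG,\ f\in\cF_{h+1},\label{eq:loss}\\
|N_h(z)-\mu_h(z)|&\le\tfrac12\mu_h(z)+\beta
&&\text{for all cells $z$ of all }\phi\in\Phi.\label{eq:count}
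\end{align}
\end{lemma}
\begin{proof}
Fix $p$ and $f$. A tuple $(x,a,x')$ contributes
\[
Y=(p-P_hf)(x,a)\cdot\bigl((p+P_hf)(x,a)-2f(x')\bigr)
\]
to $\cE_h(p,f)$. The two factors are at most $12$ and $18$ in absolute value, and
the mean of $Y$ given $(x,a)$ and the past is $(p-P_hf)(x,a)^2$. So
Lemma~\ref{lem:mart} applies, episode by episode, with $B=18^2$, and the
conditional means sum to $\|p-P_hf\|^2_{\mu_h+\nu_h}$. For a fixed cell $z$, it
applies with $B=1$ to the indicators counted by $N_h(z)$.

A member of $\cG$ or $\cF_{h+1}$ is specified by at most two decoders, two
bounded vectors of length $K\le(2/\gamma)^d$, and one bounded $6$-Lipschitz
function. Round the vectors, and the values of the function on
$\cS_\gamma\times\cA_\gamma$, to multiples of $\gamma$. Two members of the same
family with the same decoders and rounded values differ by $O(\gamma)$ uniformly.
Choosing one member for each pattern gives $O(\gamma)$-nets whose log-size is
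$O(\log|\Phi|+(2/\gamma)^d\log(2/\gamma))$.

Take a union bound over these nets, all cells, and all $t$ and $h$. Replacing
$(p,f)$ by its representative changes each side of \eqref{eq:loss} by
$O(T\gamma)$. The definition of $\beta$ covers both costs.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:conc}.

\subsection{Accuracy of the Fitted Backups}

Let $\cV_{H+1}=\{0\}$, and for $h\le H$ let
\[
\cV_h=\Bigl\{x\mapsto\max_{a\in\cA_\eta}(R_h+w[\phi])(x,a):
\phi\in\Phi,\ w\in[0,4]^K\Bigr\}.
\]
The planner's $V_h$ lies in $\cV_h$. For every $V\in\cV_h$, the function $V/L$ has
the form \eqref{eq:F2}. Put $\zeta=12L\eta$.

\begin{lemma}[Fitted backups]\label{lem:backup}
In every round, for every $h$ and $V\in\cV_{h+1}$, there is a function $e\ge0$
such that
\[
|\Ph_hV-P_hV|\le e+\zeta\quad\text{everywhere},\qquad
\|e\|_{\mu_h+\nu_h}\le2L\sqrt\beta .
\]
\end{lemma}
\begin{proof}
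Replacing $\ell_h$ by $\cE_h$ does not change the objective \eqref{eq:bcrl}. For
every discriminator $f$, \eqref{eq:lip} gives
$\min_g\cE_h(g\circ\phi_h^\star,f)\le0$. Together with \eqref{eq:loss}, this
places the subtracted minimum in $[-\beta,0]$. So the objective is at most $\beta$
at $\phi_h^\star$, and hence at $\phi_h$. Taking $f=V/L$, we obtain $g\in\Lip$
with $\cE_h(g\circ\phi_h,f)\le\beta$.

On each cell of $\phi_h$ that contains data, add to $g\circ\phi_h$ the constant
that makes its average over those data equal to $\Ph_hf$. On each other cell, add
a constant that makes it vanish at some point of the cell. The constants lie in
$[-6,6]$, so the resulting function $p$ belongs to $\cG$.

Matching the average minimizes the squared loss among all constant shifts. Thus
$\cE_h(p,f)\le\beta$, and \eqref{eq:loss} gives
$\|p-P_hf\|^2_{\mu_h+\nu_h}\le4\beta$. On each cell, $p$ varies by at most
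$12\eta$ and $\Ph_hf$ is an average of values of $p$. Thus
$|p-\Ph_hf|\le12\eta$ everywhere. Take $e=L|p-P_hf|$.
\end{proof}

\subsection{Error Transfer}

\begin{lemma}[Transfer]\label{lem:transfer}
Fix $h$. If $u^t:\cX\times\cA\to[0,4]$ and $\|u^t\|^2_{\mu_h^t}\le M$ for all
$t\in[T]$, then
\[
\sum_{t=1}^T\E^{\pi^t}[u^t(x_h,a_h)]\le8\eta T+2\sqrt{(AM+16)KT}.
\]
\end{lemma}
\begin{proof}
Each $\pi^t$ with $t\ge1$ acts in $\cA_\eta$, so we may replace $u^t(x_h,a_h)$ by
$\bar u^t(x_h)$. For $h=1$, \eqref{eq:max} gives $\bar u^t(x_1)\le\sqrt{AM/t}$,
and the claim follows by summing.

Let $h\ge2$, and let $z$ range over the nonempty cells of $\phi_{h-1}^\star$.
Define
\[
\rho^t(z)=\mathbb P^{\pi^t}[(x_{h-1},a_{h-1})\in z],\qquad
n^t(z)=\sum_{i=1}^t\rho^i(z),\qquad
m^t(z)=\inf_{z}P_{h-1}\bar u^t .
\]
By \eqref{eq:lip}, $P_{h-1}\bar u^t\le m^t(z)+8\eta$ on $z$. By Jensen's
inequality and \eqref{eq:max},
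\[
m^t(z)^2\,n^t(z)\le16+\sum_{i=1}^{t-1}\E^{\pi^i}[\bar u^t(x_h)^2]\le16+AM .
\]
Since $\rho^t\le2\sqrt{n^t}\,(\sqrt{n^t}-\sqrt{n^{t-1}})$, the sum over $t$
telescopes:
\[
\sum_t\E^{\pi^t}[\bar u^t(x_h)]\le8\eta T+\sum_{z,t}\rho^t(z)m^t(z)
\le8\eta T+2\sqrt{AM+16}\,\sum_z\sqrt{n^T(z)} .
\]
The last sum is at most $\sqrt{KT}$, because $\sum_zn^T(z)=T$.
\end{proof}

\subsection{Proving Optimism}

We compare the planner with a discretized optimal value function. Set
$W_{H+1}=0$. Given $W_{h+1}$ with values in $[0,3]$, use \eqref{eq:lip} to write
$\min\{P_hW_{h+1},2\}=g_h\circ\phi_h^\star$, where
$g_h:\cS\times\cA\to[0,2]$ is $3$-Lipschitz. Define
\[
W_h(x)=\max_{a\in\cA_\eta}\bigl\{R_h(x,a)+g_h(\disc(\phi_h^\star(x),a))\bigr\}.
\]
Then $W_h\in\cV_h$ and $0\le W_h\le3$. Applying $\disc$ changes $g_h$ by at most
$3\eta$, and moving an action to the nearest point of $\cA_\eta$ changes
$R_h+g_h\circ\phi_h^\star$ by at most $2\eta$. Therefore
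\begin{equation}\label{eq:W}
\sup_{a\in\cA}(R_h+g_h\circ\phi_h^\star)(x,a)-5\eta\ \le\ W_h(x)\ \le\
\max_{a\in\cA_\eta}(R_h+g_h\circ\phi_h^\star)(x,a)+3\eta .
\end{equation}
Let $V_h^\star$ be the value function of $\pi^\star$. Under $\pi^\star$ we have
$P_hV^\star_{h+1}(x_h,a_h)\le1$ almost surely, so clipping this quantity at $2$
has no effect. The first inequality in \eqref{eq:W} then gives, by backward
induction, $V_h^\star(x_h)\le W_h(x_h)+5(H+1-h)\eta$ almost surely. In particular,
\begin{equation}\label{eq:JW}
J(\pi^\star)\le W_1(x_1)+5H\eta .
\end{equation}

Fix a round $t\in I$. Let $e_h$ and $e_h^\star$ be the functions that
Lemma~\ref{lem:backup} provides for $V_{h+1}$ and $W_{h+1}$, respectively. Set
$e_{H+1}^\star=0$ and $c_h=4(H+1-h)\zeta$.

\begin{lemma}[Optimism up to the local error]\label{lem:opt}
For every $h\le H+1$, we have $W_h\le V_h+\bar e_h^\star+c_h$ everywhere.
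\end{lemma}
\begin{proof}
Both sides vanish at $H+1$. Assume the claim at $h+1$. Apply $P_h$ to it, and then
use Lemma~\ref{lem:backup} on both sides:
\[
\Ph_hW_{h+1}\le\Ph_hV_{h+1}+e_h+e_h^\star+P_h\bar e_{h+1}^\star+2\zeta+c_{h+1}.
\]
The map $y\mapsto\min\{y,2\}$ is nondecreasing and $1$-Lipschitz, so
\[
m:=\bigl(\min\{\Ph_hW_{h+1},2\}-q_h-2\zeta-c_{h+1}\bigr)_+
\le e_h+e_h^\star+P_h\bar e_{h+1}^\star .
\]
By Lemma~\ref{lem:backup} and \eqref{eq:max},
$\|m\|_{\mu_h}\le(4+2\sqrt A)L\sqrt\beta\le6L\sqrt{A\beta}$.

On each cell $z$ of $\phi_h$, the function $m$ equals a constant $m(z)\in[0,2]$.
By \eqref{eq:count} and \eqref{eq:alpha},
\[
m(z)^2\bigl(N_h(z)+\lambda^t\bigr)
\le\tfrac32\|m\|_{\mu_h}^2+4\beta+4\lambda^t\le(\alpha^t)^2 .
\]
Hence $m\le b_h$. Lemma~\ref{lem:backup} and the definition of $m$ now give
\[
g_h\circ\phi_h^\star\le\min\{\Ph_hW_{h+1},2\}+e_h^\star+\zeta
\le q_h+b_h+e_h^\star+3\zeta+c_{h+1}.
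\]
Add $R_h$, maximize over $\cA_\eta$, and use the second inequality in
\eqref{eq:W}. Since $3\eta\le\zeta$, this proves the claim at $h$.
\end{proof}

\subsection{Proving the Regret Bound}

\begin{proof}[Proof of Theorem 3.1$'$]
Fix $t\in I$. By \eqref{eq:max}, Lemma~\ref{lem:backup}, and \eqref{eq:alpha}, we
have $\bar e_1^\star(x_1)^2\le4L^2A\beta/t\le\alpha^2/t$. So \eqref{eq:JW} and
Lemma~\ref{lem:opt} give
\begin{equation}\label{eq:upper}
J(\pi^\star)-V_1(x_1)\le5H\eta+4H\zeta+\alpha/\sqrt t .
\end{equation}
Put $u_h^t=b_h+\min\{e_h,2\}$, which takes values in $[0,4]$. The difference
$q_h-P_hV_{h+1}$ is at most $2$, and also at most $e_h+\zeta$. Since $\pi^t$ is
greedy, telescoping along its trajectory gives
\begin{equation}\label{eq:lower}
V_1(x_1)-J(\pi^t)=\sum_{h=1}^H\E^{\pi^t}\bigl[(b_h+q_h-P_hV_{h+1})(x_h,a_h)\bigr]
\le H\zeta+\sum_{h=1}^H\E^{\pi^t}[u_h^t(x_h,a_h)].
\end{equation}
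By \eqref{eq:count}, each cell satisfies $\mu_h(z)\le2N_h(z)+2\beta$. Hence
\[
\|b_h\|_{\mu_h}^2\le K(2\alpha^2+8\beta)\le3K\alpha^2,\qquad
\|u_h^t\|^2_{\mu_h}\le6K\alpha^2+8L^2\beta\le7K\alpha^2 .
\]
Set $u_h^t=0$ for $t\notin I$. Add \eqref{eq:upper} and \eqref{eq:lower}, sum over
$t\in I$, and apply Lemma~\ref{lem:transfer} at each layer with $M=7K\alpha^2$.
As $\alpha^2\ge16$, we obtain
\[
\sum_{t\in I}\bigl(J(\pi^\star)-J(\pi^t)\bigr)
\le(13\eta+5\zeta)HT+2\alpha\sqrt T+6HK\alpha\sqrt{AT}.
\]
Since $\zeta\le36H\eta$, this proves \eqref{eq:regret}.

The stated parameters satisfy \eqref{eq:alpha} with $I=[T]$ and
$\alpha=8L\sqrt{A\beta}$. Divide \eqref{eq:regret} by $T$, and use $L\le3H$ and
$\beta/T\le2C_0(\eta/(KA))^2$:
\[
J(\pi^\star)-J(\widehat\pi)\le200H^2\eta+192H^2KA\sqrt{\beta/T}\le\eps .
\]
Finally, $\log T\le T\gamma/2+\log(2/\gamma)$, so the chosen $T$ satisfies
\[
T=O\Bigl(\gamma^{-1}\bigl((2/\gamma)^d\log(2/\gamma)+\log(H|\Phi|/\delta)\bigr)\Bigr).
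\]
The algorithm uses $2HT$ episodes and $1/\gamma\le(2/\eta)^\kappa$, which gives
\eqref{eq:pac}.
\end{proof}

\section{The Original Bonus Schedule}\label{app:schedule}

This appendix is not needed for Theorem~\ref{thm:main}. Put
$\theta=(3d+2d_\cA+1)/\widetilde d$. The schedule in Theorem 4.2$'$ of
\citet{song} can be written as
\begin{equation}\label{eq:sched}
\alpha^t=\Theta\bigl(t^{(1-\theta)/2}\log(t|\Phi|/\delta)\bigr),\qquad
\lambda^t=\Theta\bigl(t^{d/(\widetilde d+2)}\log(t|\Phi|/\delta)\bigr).
\end{equation}
For $d>0$ we have $d/(\widetilde d+2)<1-\theta$.

\paragraph{Why it must be retuned.}
Take $H=2$, $\cX=\cS=\cA=\{0,1\}$ with the discrete metrics,
$\Phi=\{\mathrm{id}\}$, and any $\eta<1$. Let $x_2=a_1$,
$R_1=\frac12\mathbf 1\{a_1=0\}$, and $R_2=\mathbf 1\{x_2=1\}$. Fix $\eps=1/4$ and
let $\delta\to0$.

The budget \eqref{eq:old} forces $T=O(\log(1/\delta))$. Then
$(\alpha^t)^2/(t+\lambda^t)=\Omega(\log(1/\delta))$ for all $t\le T$, so every
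bonus equals $2$ when $\delta$ is small. Consequently $V_2\ge2$, and $q_1=2$ on
every cell that contains data. With probability $3/4$, action $0$ appears in the
first round's layer-one data. On that event every $\pi^t$ plays $a_1=0$ and is
suboptimal by $1/2$. Thus \eqref{eq:sched} cannot achieve \eqref{eq:old}.

\paragraph{What it does achieve.}
For $d_\cA\ge1$, Theorem 3.1$'$ shows that \eqref{eq:sched} attains the powers of
$H$ and $1/\eps$ in \eqref{eq:old}, with the logarithm raised to the power
$2/\theta$. For large constants $C$ and $C'$, take
\[
n=1/\eta=CH^2/\eps,\qquad \iota=\log(2T|\Phi|/\delta),\qquad
T\ge C'n^{\widetilde d+1}\iota^{2/\theta},\qquad \gamma=T^{-1/(d+1)},
\]
and let $I=\{t\in[T]:t\ge\eta T\}$. Below, $\lesssim$ hides factors that depend on
$d$ and on the constants in \eqref{eq:sched}.

We have $L^2A\beta\lesssim n^{d_\cA+1}T^{d/(d+1)}\iota$, and
$(\alpha^t)^2\gtrsim(T/n)^{1-\theta}\iota^2$ for $t\in I$. The exponent
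$\sigma=\frac1{d+1}-\theta$ satisfies
$(\widetilde d+1)\sigma=2d_\cA+1-\theta>0$. Hence
\[
\frac{(\alpha^t)^2}{L^2A\beta}\gtrsim T^\sigma n^{-(d_\cA+2-\theta)}
\ge(C')^\sigma n^{d_\cA-1}\qquad(t\in I).
\]
Also, $\lambda^t/(\alpha^t)^2$ decays as a power of $t$. So \eqref{eq:alpha} holds
on $I$ for large $C'$, with $\alpha\lesssim T^{(1-\theta)/2}\iota$. The rounds
outside $I$ contribute at most $\eta T$ to the regret. By \eqref{eq:regret},
\[
J(\pi^\star)-J(\widehat\pi)\lesssim H^2\eta+Hn^{d+d_\cA/2}T^{-\theta/2}\iota
\le H^2\eta+Hn^{-(d+d_\cA+1)/2}\le2H^2\eta .
\]
For large $C$, the output is therefore $\eps$-optimal with probability at least
$1-\delta$.

\end{document}
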